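# Exact Worst-Case Delay of a Flow Sharing a Min-Plus Server Under Blind Multiplexing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Network Calculus (NC) usually bounds the delay of a flow at a shared server through a residual service curve. If the server guarantees only a min-plus service curve to the aggregate, this residual curve can be negative. Hamscher, Constantin and Schmitt showed that a minimal arrival curve still yields a delay bound. Bouillard showed that the negative part can be dropped when the service curve is sub-additive.

We determine the *exact* worst-case delay and backlog at one such server under blind multiplexing, with the cross traffic described as one aggregate. The arrival curves may be any finite curves, and the service curve need only be locally bounded below. The result is expressed through the growth rate of an explicit iteration, whose first step is already at least as accurate as the bound of Hamscher et al. For a rate-latency server with token-bucket cross traffic, we obtain a delay formula without iteration. It shows that the earlier bound can exceed the true worst case by an arbitrarily large factor. We also derive new residual service curves, which improve end-to-end bounds in tandems but are not claimed to be tight.

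## I. Introduction

Network Calculus (NC) derives worst-case guarantees from envelopes of traffic and service [1]–[4]. Its two principal service models have complementary strengths. Strict service curves support per-flow analysis, and exact worst-case delays under blind multiplexing are known for them [5], [6]. Min-plus service curves are preserved by concatenation and describe window flow control. However, subtracting cross traffic from them produces curves with negative values.

Hamscher, Constantin and Schmitt [7] proved a delay bound for such negative curves by using a *minimal arrival curve* of the flow of interest. Their approach has since been applied to feedback networks [8] and carried over to the stochastic calculus [9]. Bouillard [10], who disputes the feedback analysis of [8], proved that a *sub-additive* min-plus service curve has a non-negative residual curve. That theorem gives no guarantee for a general min-plus server with a latency, because the sub-additive closure of a rate-latency curve with positive latency is zero.

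This leaves open how long a flow can actually wait at a shared min-plus server. The tightness result of [7] concerns a single flow with a given negative service curve. It does not cover the subtraction of cross traffic that produced the curve, and this step loses information. A residual curve charges the entire cross-traffic burst at every instant. To keep data from departing, however, the cross traffic must obstruct it at *all* instants of its wait, and one burst cannot be spent repeatedly.

Our approach is to impose the service guarantee at all these instants together. The contributions are as follows:

- We give the exact worst-case delay and backlog at one server, with aggregate cross traffic and blind multiplexing (Sects. III-A and III-B). No convexity, continuity or stability assumption is needed. The formula involves a limit, for which we give a two-sided error bound. Without cross traffic, it reduces to the delay bound of [7].
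- We solve the case of a rate-latency server $\beta_{R,T}$ with token-bucket cross traffic $\gamma_{r,b}$, $r<R$, explicitly (Sect. III-C). For a stable token-bucket flow with a rate-latency minimal arrival curve of rate $\rho$, the term $b/\rho$ of [7] is replaced by at most $\sqrt{2bT/\rho}+b/(R-r)$. The square-root term is unavoidable.
- We derive residual service curves that can be concatenated (Sect. III-D). In the applications of Sect. IV, they improve tandem bounds. We also obtain a finite delay bound in a system where the bounds from [7] and from the residual curve of [10] are both infinite.

## II. Background

We first fix the model and then recall the two existing per-flow results.

### A. Network Calculus Background

We write $\wedge$ for the minimum, $\vee$ for the maximum, and $[a]^+=a\vee0$. Let $\mathcal F_0^\uparrow$ be the set of non-decreasing functions $f:\mathbb R^+\to\mathbb R^+$ with $f(0)=0$. As in [7], continuity is not assumed. We use

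$$f\otimes g(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\},\qquad f_\downarrow(t)=\inf_{s\ge t}f(s),$$

and write $f^{(k)}$ for the convolution of $k$ copies of $f$. The standard curves are $\lambda_R(t)=Rt$, $\beta_{R,T}(t)=R[t-T]^+$, and $\gamma_{r,b}(t)=b+rt$ for $t>0$, with $\gamma_{r,b}(0)=0$.

**Definition 1 (Arrival Curves).** Let $\underline\alpha,\overline\alpha\in\mathcal F_0^\uparrow$. A process $A\in\mathcal F_0^\uparrow$ *conforms* to these curves if $\underline\alpha(t-s)\le A(t)-A(s)\le\overline\alpha(t-s)$ for $0\le s\le t$. Define the non-decreasing *two-sided curve*

$$\hat\alpha(u)=\begin{cases}\underline\alpha(u),&u\ge0,\\-\overline\alpha(-u),&u<0.\end{cases}$$

Conformance then means

$$A(s')-A(s)\ge\hat\alpha(s'-s)\qquad\text{for all }s,s'\ge0.\tag{1}$$

The pair of curves is *closed* if

$$\hat\alpha(u+v)\ge\hat\alpha(u)+\hat\alpha(v)\qquad\text{for all }u,v\in\mathbb R.\tag{2}$$

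Closedness is the normalization studied by Moy and Altisen [11], and it is also assumed for tightness in [7]. It entails no loss of generality.

**Lemma 2 (Closure).** *If some process conforms to a pair of curves, there is a closed pair, at least as tight, with the same conforming processes.*

*Proof.* Let $\tilde\alpha(u)$ be the infimum of $A(s+u)-A(s)$ over all conforming $A$ and all $s$ with $s,s+u\ge0$. It is finite, satisfies $\tilde\alpha\ge\hat\alpha$ and $\tilde\alpha(0)=0$, and defines the same processes through (1). If $s\ge 0$ and $s+u+v\ge0$, then $s+u\ge0$ or $s+v\ge0$. Splitting the increment at that point proves (2) for $\tilde\alpha$. Monotonicity follows from (2) and $\tilde\alpha\ge0$ on $\mathbb R^+$. ∎

From now on, the flow of interest (foi) has a closed pair $(\underline\alpha,\overline\alpha)$ with $\overline\alpha\not\equiv0$. By (2), $\overline\alpha$ is sub-additive, so $\overline\alpha(u)>0$ for every $u>0$. The aggregate cross traffic has a closed pair $(\underline\alpha_c,\overline\alpha_c)$ with two-sided curve $\hat\alpha_c$. Either minimal curve may be zero. Examples of closed pairs are $(0,\overline\alpha)$ with $\overline\alpha$ sub-additive, and $(\beta_{\rho,T_a},\gamma_{r_0,b_0})$ with $\rho\le r_0$.

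**Definition 3 (Trajectory).** Let $\beta:\mathbb R^+\to\mathbb R\cup\{+\infty\}$ be bounded below on bounded intervals, with $\beta(0)\le0$. A *trajectory* consists of arrivals and departures $A,D\in\mathcal F_0^\uparrow$ of the foi and $C,E\in\mathcal F_0^\uparrow$ of the cross traffic. The arrivals conform to their curves, and

$$D\le A,\qquad E\le C,\qquad D+E\ge(A+C)\otimes\beta.\tag{3}$$

Nothing is assumed about the order of service between the two flows (*blind multiplexing*). The backlog and virtual delay of the foi are

$$q(t)=A(t)-D(t),\qquad d(t)=\inf\{\tau\ge0\mid D(t+\tau)\ge A(t)\}.$$

The *worst-case delay* $\Delta$ is the supremum of $d(t)$ over all trajectories and all $t$. A curve $\xi$ is a *service curve for the foi* if $D\ge A\otimes\xi$.

### B. Existing Per-Flow Bounds

**Theorem 4 (Hamscher, Constantin and Schmitt [7]).** *If $\xi$ is a non-decreasing service curve for the foi with $\xi(0)\le0$, then $d(t)\le z(\underline\alpha,\xi)\vee h(\overline\alpha,\xi)$, where*

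$$z(\underline\alpha,\xi)=\inf\{\tau\ge0\mid\underline\alpha\otimes\xi(\tau)\ge0\},$$

$$h(\overline\alpha,\xi)=\inf\{\tau\ge0\mid\overline\alpha(s)\le\xi(s+\tau)\text{ for all }s\ge0\}.$$

For a shared server, [7] applies this theorem to $\xi=(\beta-\overline\alpha_c)_\downarrow$. We call the resulting bound $d_{\mathrm{HCS}}$. In a frequent special case, $\overline\alpha=\gamma_{r_0,b_0}$, $\underline\alpha=\beta_{\rho,T_a}$ and $\xi=\beta_{R',\Theta}-X$, with $0<\rho\le r_0\le R'$ and $X>0$. Then

$$z\vee h=\Theta+\left(T_a+\frac X\rho\right)\vee\frac{b_0+X}{R'}.\tag{4}$$

**Theorem 5 (Bouillard [10, Theorem 4]).** *If $\beta$ is non-negative, non-decreasing, left-continuous and sub-additive, and the processes are left-continuous, then $[\beta-\overline\alpha_c]^+$ is a service curve for the foi.*

We use Theorem 5 only for comparison.

## III. Exact Performance Bounds for Aggregate Min-Plus Service Curves

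We begin with a delay bound and its tightness, and then treat the backlog. Afterwards, we derive an explicit formula and residual service curves.

### A. Sharpening the Delay Bound

Fix an arrival time $t\ge0$ and a candidate delay $\tau\ge0$. We measure time relative to $t$ and put $I=[-t,\tau]$. The possible cross-traffic patterns form the set

$$\mathcal K=\{f:I\to\mathbb R\mid f(u')-f(u)\ge\hat\alpha_c(u'-u)\text{ for all }u,u'\in I\}.$$

Its members are non-decreasing. The set is closed under finite minima and under addition of constants.

**Definition 6 (Iteration).** For bounded $f:I\to\mathbb R$, let

$$\Psi f(u)=\inf_{-t\le s\le u}\{f(s)+\hat\alpha(s)+\beta(u-s)\},$$

$$\Pi f(u)=\sup_{s\in I}\{f(s)+\hat\alpha_c(u-s)\}.\tag{5}$$

Starting from $f_0(u)=-\overline\alpha_c(\tau-u)$, set

$$f_{n+1}=\Pi\Psi f_n,\qquad m_n(t,\tau)=f_n(\tau),\qquad \mu(t,\tau)=\sup_{n\ge1}\frac{m_n(t,\tau)}n.$$

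The convolution $\Psi$ expresses the service guarantee, and $\Pi$ restores the cross-traffic constraints. Both operators preserve boundedness and order, and both commute with addition of constants. By (2) and the definition of $\mathcal K$,

$$\Pi f\in\mathcal K,\qquad \Pi f\ge f,\qquad \Pi f=f\ \text{ for }f\in\mathcal K.\tag{6}$$

Also, $f_0\in\mathcal K$. Finally, we define

$$\nu(f)=\sup_{u\in I}\{\Psi f(u)-f(u)\}.$$

The next lemma is a Collatz–Wielandt formula. The finite minimum in its proof is taken from Gaubert and Gunawardena [12, Lemma 2 and Proposition 1], who work in $\mathbb R^n$.

**Lemma 7 (Growth Rate).** *We have $\mu(t,\tau)=\inf_{f\in\mathcal K}\nu(f)$. For every $n\ge1$,*

$$\frac{m_n}n\le\mu\le\frac{m_n+\overline\alpha_c(t+\tau)}n.\tag{7}$$

*Proof.* Let $f\in\mathcal K$. Adding a constant does not change $\nu(f)$, so we may assume $f(\tau)=0$. Then $f\ge f_0$. From $\Psi f\le f+\nu(f)$ and (6), we get $\Pi\Psi f\le f+\nu(f)$. By induction, $f_n\le f+n\nu(f)$. Evaluating at $\tau$ gives $m_n/n\le\nu(f)$.

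Conversely, put $\ell=(m_n+\overline\alpha_c(t+\tau))/n$. Since $f_n\le m_n$ and $f_0\ge-\overline\alpha_c(t+\tau)$, we have $f_n-n\ell\le f_0$. Define

$$\bar f=\min_{0\le k<n}\{f_k-k\ell\}\in\mathcal K.$$

Then

$$\Psi\bar f\le\Pi\Psi\bar f\le\min_{0\le k<n}\{f_{k+1}-k\ell\}=\ell+\min_{1\le k\le n}\{f_k-k\ell\}\le\ell+\bar f.$$

Hence $\nu(\bar f)\le\ell$. This proves (7) with $\inf_{\mathcal K}\nu$ in place of $\mu$. It follows that $m_n/n$ converges to $\inf_{\mathcal K}\nu$ from below, so this infimum equals $\mu$. ∎

**Theorem 8 (Delay Bound).** *Every trajectory satisfies, for all $t,\tau\ge0$,*

$$A(t)-D(t+\tau)\le\overline\alpha(t)\wedge\bigl(-\mu(t,\tau)\bigr).\tag{8}$$

*Consequently,*

$$d(t)\le\Delta(t):=\inf\{\tau\ge0\mid\mu(t,\tau)\ge0\}.\tag{9}$$

*Moreover, $m_1(t,\tau)\ge0$ whenever $\tau>d_{\mathrm{HCS}}$. In particular, $\Delta(t)\le d_{\mathrm{HCS}}$.*

*Proof.* The function $f(u)=C(t+u)$ belongs to $\mathcal K$. For every $u\in I$,

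$$\begin{aligned}D(t+\tau)&\ge D(t+u)\\&\ge\inf_{-t\le s\le u}\{A(t+s)+f(s)+\beta(u-s)\}-f(u)\\&\ge A(t)+\Psi f(u)-f(u).\end{aligned}$$

The second line uses (3), and the third uses (1). Taking the supremum over $u$ and applying Lemma 7 gives $D(t+\tau)-A(t)\ge\nu(f)\ge\mu$. Also, $A(t)-D(t+\tau)\le A(t)\le\overline\alpha(t)$. This proves (8), and (9) follows.

For the comparison, let $\xi=(\beta-\overline\alpha_c)_\downarrow$. By (6),

$$m_1\ge\Psi f_0(\tau)\ge\inf_{v\ge0}\{\hat\alpha(\tau-v)+\xi(v)\}.\tag{10}$$

The terms with $v\le\tau$ are at least $\underline\alpha\otimes\xi(\tau)$. This convolution is non-decreasing, hence non-negative for $\tau>z(\underline\alpha,\xi)$. The terms with $v>\tau$ equal $\xi(v)-\overline\alpha(v-\tau)$, which is non-negative for $\tau>h(\overline\alpha,\xi)$. ∎

Thus, the bound of [7] already follows from the first iterate. We now show that the limit leaves nothing to be gained.

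**Theorem 9 (Tightness of the Delay Bound).** *For all $t,\tau\ge0$, the supremum of $A(t)-D(t+\tau)$ over all trajectories equals the right-hand side of (8). For every $t>0$, the supremum of $d(t)$ equals $\Delta(t)$. Hence $\Delta=\sup_{t>0}\Delta(t)$.*

*Proof.* Let $f\in\mathcal K$. Extend it to $\mathbb R$ by formula (5). By (2), the extension satisfies the inequality defining $\mathcal K$ on all of $\mathbb R$. For $s\ge0$, set

$$\begin{aligned}A(s)&=\overline\alpha(t)+\hat\alpha(s-t),\\C(s)&=E(s)=f(s-t)-f(-t),\\D(s)&=\Bigl[\sup_{0\le s'\le s}\{(A+C)\otimes\beta(s')-C(s')\}\Bigr]^+.\end{aligned}$$

We check that this is a trajectory.

- Both arrival processes vanish at zero. The process $C$ conforms by construction, and $A$ conforms by (2).
- The process $D$ is non-negative and non-decreasing. For $s'\le s$, we have $(A+C)\otimes\beta(s')-C(s')\le A(s')+\beta(0)\le A(s)$. Hence $D\le A$ and $D(0)=0$.
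- Choosing $s'=s$ in the supremum gives $D+E\ge(A+C)\otimes\beta$.

For $u\in I$,

$$(A+C)\otimes\beta(t+u)-C(t+u)=\overline\alpha(t)+\Psi f(u)-f(u).$$

Therefore $D(t+\tau)=[\overline\alpha(t)+\nu(f)]^+$. Since $A(t)=\overline\alpha(t)$,

$$A(t)-D(t+\tau)=\overline\alpha(t)\wedge(-\nu(f)).\tag{11}$$

Taking the supremum over $f$ and using Lemma 7 proves the first claim.

Now let $t>0$ and $0\le\tau<\Delta(t)$. Then $\overline\alpha(t)>0$ and $\mu(t,\tau)<0$. Some trajectory therefore has $D(t+\tau)<A(t)$, and thus $d(t)\ge\tau$. Together with (9), this proves the second claim. The third follows because $d(0)=0$. ∎

The iteration can be stopped early. If $m_n\ge0$, then $\tau$ is a valid bound on $d(t)$. If $m_n<-\overline\alpha_c(t+\tau)$ and $t>0$, the function $\bar f$ from Lemma 7 yields a trajectory with $d(t)\ge\tau$. By (7), one of these events occurs after finitely many steps unless $\mu(t,\tau)=0$. In that boundary case, the limit may be needed.

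In a stable system, a single value of $t$ suffices.

**Proposition 10 (Finite Horizon).** *Suppose that, for some $H\ge0$,*

$$\beta(v)\ge\overline\alpha(v)+\overline\alpha_c(v)\qquad\text{for all }v>H.\tag{12}$$

*Then $\Delta=\Delta(t^*)$ for every $t^*>H$.*

*Proof.* It suffices to show, for $t>0$, that $\mu(t,\tau)<0$ implies $\mu(t^*,\tau)<0$. Put $p=t\wedge(t^*-H)$. Choose $f\in\mathcal K$ on $[-t,\tau]$ and $0<\varepsilon\le\overline\alpha(p)$ with $\nu(f)<-\varepsilon$. Extend $f$ to $\mathbb R$ as above. For each $u\in[-t^*,\tau]$, we find $s\in[-t^*,u]$ with

$$f(s)-f(u)+\hat\alpha(s)+\beta(u-s)\le-\varepsilon.$$

If $\hat\alpha(u)\le-\varepsilon$, take $s=u$. Otherwise $u>-p\ge-t$, so the inequality holds for some $s\in[-t,u]$. By (2), its left-hand side is at least

$$\hat\alpha(u)+(\beta-\overline\alpha-\overline\alpha_c)(u-s).$$

Condition (12) therefore forces $u-s\le H$, and so $s\ge-p-H\ge-t^*$. Lemma 7 now gives $\mu(t^*,\tau)\le-\varepsilon$. ∎

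The following form of the lower bound will be convenient.

**Lemma 11 (Persistent Obstruction).** *Let $\tau\ge0$, $\varepsilon>0$ and $0\le V<\infty$. Let $f:(-\infty,\tau]\to\mathbb R$ satisfy the inequality defining $\mathcal K$. Suppose that for every $u\le\tau$ there is $v\in[0,V]$ with*

$$f(u-v)-f(u)+\hat\alpha(u-v)+\beta(v)\le-\varepsilon.\tag{13}$$

*Then $\Delta\ge\tau$.*

*Proof.* Take $t=V+1$. In the infimum defining $\Psi f(u)$, use $s=u-v$ if $u\ge-1$, and $s=u$ otherwise. This gives $\nu(f)\le-(\varepsilon\wedge\overline\alpha(1))<0$. By (11), some trajectory has $d(t)\ge\tau$. ∎

*Remark 12 (No Cross Traffic).* Let $\overline\alpha_c=0$, and let $\beta=\xi$ be non-decreasing. If $0\le\tau<z\vee h$, some $v\ge0$ satisfies $\hat\alpha(\tau-v)+\xi(v)<0$. Lemma 11 applies with $f=0$, so $\Delta=z\vee h$. This recovers Theorem 4 and its tightness, without the right-continuity and non-zero-burst assumptions used for tightness in [7].

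### B. Backlog Bound

The backlog is the case $\tau=0$ of the preceding results.

**Corollary 13 (Exact Backlog).** *The supremum of $q(t)$ over all trajectories is $\overline\alpha(t)\wedge(-\mu(t,0))$.*

By (10), $-\mu(t,0)\le\sup_{v\ge0}\{\overline\alpha(v)-\xi(v)\}$ for $\xi=(\beta-\overline\alpha_c)_\downarrow$. The exact value is therefore at most the backlog bound of [7].

### C. An Explicit Formula for Rate-Latency Servers

We next follow near-minimizers of the convolution backwards in time. A related step occurs in the proof of Theorem 5 in [10], where sub-additivity makes one step sufficient. Here, we keep the whole sequence.

**Lemma 14 (Backward Chain).** *Consider a trajectory, a time $t_0\ge 0$, and a real number $y>D(t_0)$. There are $\varepsilon>0$ and an infinite sequence $t_0\ge t_1\ge\dots\ge0$ such that, for all $0\le j<k$,*

$$\sum_{i=j+1}^k\bigl(A(t_i)-y+\beta(t_{i-1}-t_i)+\varepsilon\bigr)\le\overline\alpha_c(t_j-t_k).\tag{14}$$

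*In particular, let $\beta=\beta_{R,T}-x$ and $\overline\alpha_c=\gamma_{r,b}$, with $x\ge0$ and $\bar R:=R-r>0$. Put $w_i=[t_{i-1}-t_i-T]^+$ and $W_j=\sum_{i=1}^jw_i$. Then $t_0-t_j\le jT+W_j$ and*

$$\sum_{i=1}^j\bigl(A(t_i)-y-x-rT\bigr)+\bar RW_j\le b-j\varepsilon\qquad(j\ge0).\tag{15}$$

*Proof.* Let $\varepsilon=(y-D(t_0))/2$. Given $t_{i-1}\le t_0$, condition (3) yields

$$(A+C)\otimes\beta(t_{i-1})\le y-2\varepsilon+C(t_{i-1}).$$

Hence some $t_i\in[0,t_{i-1}]$ satisfies

$$A(t_i)-y+\beta(t_{i-1}-t_i)+\varepsilon\le C(t_{i-1})-C(t_i).$$

Summing proves (14). For (15), use $\beta_{R,T}(v)-rv\ge-rT+\bar R[v-T]^+$. ∎

**Theorem 15 (Explicit Worst-Case Delay).** *Let $\beta=\beta_{R,T}$, $\overline\alpha_c=\gamma_{r,b}$ and $\underline\alpha_c=0$, with $b>0$ and $\bar R=R-r>0$. The closed pair of the foi is arbitrary. Define*

$$g(s)=\hat\alpha(s)-rT,\qquad S_k(s)=\sum_{j=0}^{k-1}[g(s+jT)]^+,$$

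$$\sigma=\sup\{s\in\mathbb R\mid g(s-T-w)+\bar Rw<0\text{ for some }w\ge0\}.$$

*Then*

$$\Delta=\sup\left\{s+kT+\frac{b-S_k(s)}{\bar R}\ \middle|\ k\in\mathbb N_0,\ s<\sigma,\ S_k(s)<b\right\}.\tag{16}$$

The formula describes how the burst is spent. Up to time $\sigma$, cross traffic of constant rate $r$ obstructs the foi. Each further period of length $T$ consumes an amount $[g]^+$ of the burst. What remains is consumed at rate $\bar R$.

*Proof.* Denote the right-hand side of (16) by $\Delta'$. Since $g(s)<0$ for $s<0$, we have $\Delta'\ge\sigma\ge T$.

*Upper bound.* Suppose $D(t+\tau)<A(t)$. We show that $\tau\le\Delta'$. Apply Lemma 14 with $t_0=t+\tau$, $y=A(t)$ and $x=0$. Put $s_i=\tau-iT-W_i$, so that $s_i\le t_i-t$. By (1) and (15),

$$\sum_{i=1}^jg(s_i)+\bar RW_j\le b-j\varepsilon\qquad(j\ge0).$$

The terms $g(s_i)$ cannot all be non-negative. Let $k+1\ge1$ be the first index with $g(s_{k+1})<0$, and put

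$$\delta=\bigl[w_{k+1}+g(s_{k+1})/\bar R\bigr]^+.$$

The cases $j=k$ and $j=k+1$, together with $b>0$, give

$$\sum_{i=1}^kg(s_i)+\bar R(W_k+\delta)<b.\tag{17}$$

We claim that $s_k-\delta\le\sigma$. If $g(s_{k+1})+\bar Rw_{k+1}<0$, then $s_k$ belongs to the set defining $\sigma$, with $w=w_{k+1}$. Otherwise, for small $\eta>0$, take

$$w=w_{k+1}-\delta-\eta=-g(s_{k+1})/\bar R-\eta\ge0.$$

Then $(s_k-\delta-\eta)-T-w=s_{k+1}$ and $g(s_{k+1})+\bar Rw<0$. So $s_k-\delta-\eta$ belongs to that set, and the claim follows.

Now let $s=s_k-\delta-\eta<\sigma$, with $\eta>0$. For $0\le j<k$, we have $s+jT\le s_{k-j}$. Hence $S_k(s)\le\sum_{i=1}^kg(s_i)$. By (17), the pair $(k,s)$ is admissible in (16), and

$$\tau=s+\eta+kT+W_k+\delta<s+\eta+kT+\frac{b-S_k(s)}{\bar R}\le\Delta'+\eta.$$

Letting $\eta\to0$ proves the upper bound.

*Lower bound.* Fix an admissible pair $(k,s)$. Put $u_1=s+kT$, and let $0\le\tau<u_1+(b-S_k(s))/\bar R$. Since $s<\sigma$ and $g$ is non-decreasing, we can choose $w_0\ge0$ and $\varepsilon>0$ with

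$$g(s-T-w_0)+\bar Rw_0\le-\varepsilon,\qquad S_k(s)+k\varepsilon+\bar R[\tau-u_1]^+\le b.$$

Define the part of the burst spent by time $u$ as

$$\varphi(u)=\begin{cases}0,&u\le s,\\\varphi(u-T)+[g(u-T)+\varepsilon]^+,&s<u\le u_1,\\\varphi(u_1)+\bar R(u-u_1),&u>u_1.\end{cases}$$

The middle range is empty if $kT=0$. On that range, $\varphi(u)$ is the sum of $[g(u-iT)+\varepsilon]^+$ over all $i\ge1$ with $u-(i-1)T>s$. Both the terms and their number are non-decreasing in $u$. Thus $\varphi$ is non-decreasing, $\varphi(u_1)\le S_k(s)+k\varepsilon$, and $0\le\varphi\le b$ on $(-\infty,\tau]$.

It follows that $f(u)=ru+\varphi(u)$ satisfies the cross-traffic constraints on $(-\infty,\tau]$. For $v=T+w$ with $w\ge0$, the left-hand side of (13) equals

$$\varphi(u-v)-\varphi(u)+g(u-v)+\bar Rw.$$

This is at most $-\varepsilon$ for the following choices:

- for $u\le s$, take $w=w_0$;
- for $s<u\le u_1$, take $w=0$;
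- for $u>u_1$, take the choice made at $u_1$ and add $u-u_1$.

These choices are bounded for $u\le\tau$, so Lemma 11 gives $\Delta\ge\tau$. Hence $\Delta\ge\Delta'$. ∎

**Corollary 16 (Square-Root Law).** *In Theorem 15, let $r,T>0$, $\overline\alpha=\gamma_{r_0,b_0}$ and $\underline\alpha=\beta_{\rho,T_a}$, with $0<\rho\le r_0\le\bar R$. Put $s^*=T_a+rT/\rho$. Then*

$$\sigma=T+s^*\vee\frac{b_0+rT}{\bar R}$$

*and*

$$\left(s^*+\sqrt{\frac{2bT}\rho}\right)\vee\left(\sigma+\frac b{\bar R}\right)\ \le\ \Delta\ \le\ \sigma+\frac b{\bar R}+\sqrt{\frac{2bT}\rho}.\tag{18}$$

*If $s^*\ge(b_0+rT)/\bar R$, then, with $S(p)=\rho\sum_{i\ge1}[p-iT]^+$,*

$$\Delta=s^*+\sup\left\{p+\frac{b-S(p)}{\bar R}\ \middle|\ p\ge0,\ S(p)<b\right\}.\tag{19}$$

*Proof.* Here $[g(s)]^+=\rho[s-s^*]^+$, and $g(u)<0$ exactly when $u<s^*$. Substituting $u=s-T-w$ in the definition of $\sigma$ gives

$$\sigma=T+\sup_{u<s^*}\{u-g(u)/\bar R\}.$$

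The expression in braces is non-decreasing on each of $(-\infty,0)$ and $[0,s^*)$. Its limits at the right endpoints are $(b_0+rT)/\bar R$ and $s^*$. This gives the formula for $\sigma$.

For $p\ge0$, comparison with an integral yields

$$\sum_{i\ge1}[p-iT]^+\le\frac{p^2}{2T}\le\sum_{i\ge0}[p-iT]^+.\tag{20}$$

Taking $k=0$ in (16) shows $\Delta\ge\sigma+b/\bar R$. Next, write any $p\ge0$ as $p=kT+e$ with $0\le e<T$, and take $s=s^*+e<\sigma$. Then $S_k(s)=S(p)$. By (20), this pair is admissible whenever $p<\sqrt{2bT/\rho}$. This proves the lower bound in (18).

For the upper bound, consider an admissible pair with $p:=s+kT-\sigma>0$. Since $p<kT$ and $s^*\le\sigma-T$,

$$b>S_k(s)\ge\rho\sum_{i\ge0}[p-iT]^+\ge\frac{\rho p^2}{2T}.$$

So every admissible pair has $s+kT\le\sigma+\sqrt{2bT/\rho}$, which completes (18).

Finally, if $\sigma=s^*+T$, every pair with $s<\sigma$ satisfies $S_k(s)=S(s+kT-s^*)$. Every $p\ge0$ arises as $s+kT-s^*$, and negative values of $p$ are dominated by $p=0$. This gives (19). ∎

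In the same setting, $(\beta-\overline\alpha_c)_\downarrow=\beta_{\bar R,T}-(b+rT)$. By (4),

$$d_{\mathrm{HCS}}=T+\left(s^*+\frac b\rho\right)\vee\frac{b_0+b+rT}{\bar R}.\tag{21}$$

Let $\rho$ and $T$ tend to zero, with $T/\rho$ and the other parameters fixed. Then (21) diverges, while (18) stays bounded. **The ratio $d_{\mathrm{HCS}}/\Delta$ is therefore unbounded.**

### D. Residual Service Curves

The backward chain also yields service curves for the foi. They do not depend on its arrival curves, so they can be used at interior nodes of a network.

**Theorem 17 (Residual Service Curves).** *Let $k\ge1$ be an integer.*

*(a) The function $\frac1k(\beta^{(k)}-\overline\alpha_c)$ is a service curve for the foi.*

*(b) Let $\beta=\beta_{R,T}-x$ and $\overline\alpha_c=\gamma_{r,b}$, with $x\ge0$ and $\bar R=R-r>0$. Then the foi is also offered*

$$\xi_k=\beta_{\bar R,\theta_k}-\left(x+rT+\frac bk\right),\qquad\theta_k=T+(k-1)\left(T\vee\frac b{k\bar R}\right).$$

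*Proof.* Let $\xi$ be the curve in question. Suppose that $y:=A\otimes\xi(t_0)>D(t_0)$ for some $t_0$, and apply Lemma 14.

(a) Since $A(t_i)\ge A(t_k)$ for $i\le k$, inequality (14) gives

$$k(A(t_k)-y)+\beta^{(k)}(t_0-t_k)<\overline\alpha_c(t_0-t_k).$$

Thus $A(t_k)+\xi(t_0-t_k)<y$, contradicting the definition of $y$.

(b) The definition of $y$ gives $A(t_i)-y\ge-\xi_k(t_0-t_i)$. Substituting into (15), we obtain for $j\ge1$

$$\frac{jb}k-\bar R\sum_{i=1}^j[iT+W_i-\theta_k]^++\bar RW_j<b.$$

If $iT+W_i\le\theta_k$ for all $i\le k$, the case $j=k$ is a contradiction. Otherwise, let $j\le k$ be the first index with $jT+W_j>\theta_k$. Then

$$\theta_k<jT+(k-j)\frac b{k\bar R}\le T+(k-1)\left(T\vee\frac b{k\bar R}\right)=\theta_k,$$

which is again a contradiction. ∎

For $k=1$, part (b) gives the residual curve of [7]. For $T=x=0$ and $k\to\infty$, the curves converge to $[\lambda_R-\gamma_{r,b}]^+$, as given by Theorem 5. In between, they divide the burst by $k$ at the price of extra latency, while keeping the residual rate.

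## IV. Patterns of Application

We illustrate the results in three settings. The numerical values follow the first case study of [7]: $R=20$ Mbit/s, $r=r_0=5$ Mbit/s, $b=b_0=1$ Mbit, and $T=T_a=50$ ms.

Throughout, a server is known only through its aggregate guarantee (3). If a latency is additionally known to bound the delay of each individual bit, the stronger model of [10, Sect. 5] applies. We make no claim of improvement in that model.

### A. A Shared Server With Latency

Consider one server $\beta_{R,T}$ and the flows of Corollary 16. Theorem 5 provides no service here, since the sub-additive closure of $\beta_{R,T}$ is zero. Table I compares (21) with the exact value (19). The gap is largest for a weak minimal arrival guarantee.

**Table I.** Delays in ms, rounded to the nearest integer.

| $\rho$ (Mbit/s) | 0.5 | 1.25 | 2.5 | 3.75 | 5 |
|---|---|---|---|---|---|
| Bound of [7] | 2600 | 1100 | 600 | 433 | 350 |
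| Exact worst case | 1022 | 558 | 375 | 306 | 267 |

### B. Tandems With Local Cross Traffic

Let the same foi traverse $N$ servers. Server $i$ offers $\beta_{R_i,T_i}$ to the aggregate of the foi and a local flow with maximal arrival curve $\gamma_{r_i,b_i}$. Assume that $R':=\min_i(R_i-r_i)\ge r_0$.

Apply Theorem 17(b) at server $i$ with an integer $k_i$, and call the resulting latency $\theta_{k_i}^{\,i}$. By concatenation [4], the foi receives the service curve $\beta_{R',\Theta}-X$, where

$$\Theta=\sum_{i=1}^N\theta_{k_i}^{\,i},\qquad X=\sum_{i=1}^N\left(r_iT_i+\frac{b_i}{k_i}\right).$$

Equation (4) then bounds the end-to-end delay. Choosing all $k_i=1$ reproduces the analysis of [7], so optimizing over the $k_i$ is never worse.

For identical servers with our parameters and $\rho=0.5$ Mbit/s, that analysis gives $50+2550N$ ms. Choosing $k_i=6$ gives at most $50+1134N$ ms. We do not claim that this tandem bound is tight.

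### C. Flows Without a Minimal Arrival Curve

If $\underline\alpha=0$, then $d_{\mathrm{HCS}}$ is infinite as soon as $\beta(v)<\overline\alpha_c(v)$ for some $v$. The following criterion depends on the rate of the cross traffic and allows any finite burst.

**Proposition 18 (Finiteness).** *Let $\underline\alpha=0$ and $r=\lim_{u\to\infty}\overline\alpha_c(u)/u$.*

*(a) If $\beta(v)<rv$ for some $v$, then $\Delta=\infty$.*

*(b) If $\beta\ge\lambda_\kappa$ for some $\kappa>r$ and (12) holds, then $\Delta\le H+P<\infty$, where $P=\sup\{p\ge0\mid\kappa p\le\overline\alpha_c(p)\}$.*

*Proof.* (a) Closedness gives $\underline\alpha_c\le\overline\alpha_c$, with $\underline\alpha_c$ super-additive and $\overline\alpha_c$ sub-additive. Hence $\underline\alpha_c\le\lambda_r\le\overline\alpha_c$. Since $\hat\alpha\le0$, Lemma 11 applies to $f(u)=ru$ and the given $v$, for every $\tau$.

(b) We have $P<\infty$ because $\kappa>r$. Suppose $D(t+\tau)<A(t)$, and apply Lemma 14 with $t_0=t+\tau$ and $y=A(t)$. As long as $t_i\ge t$, the $i$-th summand in (14) is at least $\kappa(t_{i-1}-t_i)+\varepsilon$. The sums are bounded by $\overline\alpha_c(t_0)$. So there is a first index $k$ with $t_k<t$, and $t_0-t_{k-1}\le P$.

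Put $v=t_{k-1}-t_k$. Since $t_{k-1}\ge t$, we have $A(t_k)-y\ge-\overline\alpha(v)$. Inequality (14) for this single step gives $\beta(v)<\overline\alpha(v)+\overline\alpha_c(v)$, so $v\le H$. Therefore $\tau<t_0-t_k\le P+H$. ∎

As an example, keep the token buckets above, drop the minimal arrival curve, and take $\beta=\lambda_\kappa\vee\beta_{R,T}$ with $\kappa=6$ Mbit/s. Then $d_{\mathrm{HCS}}=\infty$. The sub-additive closure of $\beta$ is $\lambda_\kappa$, so Theorem 5 leaves a residual rate of 1 Mbit/s. This is below $r_0$, and the resulting delay bound is also infinite. Proposition 18 applies with $H=0.3$ s and $P=1$ s, and gives $\Delta\le1.3$ s.

## V. Conclusion

We determined the exact worst-case delay and backlog of a flow that shares one min-plus server with aggregate cross traffic under blind multiplexing. The delay bound of Hamscher, Constantin and Schmitt follows from the first step of our iteration, and it can exceed the exact value by an unbounded factor. For rate-latency servers with token-bucket cross traffic, the delay has an explicit formula, which reveals a square-root dependence on the cross-traffic burst.

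The underlying argument also yields residual service curves for modular network analysis. Exact values for tandems, and for several cross flows with arbitrary individual curves, are not determined here.

## References

[1] R. L. Cruz, "A calculus for network delay, Parts I and II," *IEEE Transactions on Information Theory*, vol. 37, no. 1, 1991.

[2] C.-S. Chang, *Performance Guarantees in Communication Networks*. Springer, 2000.

[3] J.-Y. Le Boudec and P. Thiran, *Network Calculus*, LNCS 2050. Springer, 2001.

[4] A. Bouillard, M. Boyer, and E. Le Corronc, *Deterministic Network Calculus: From Theory to Practical Implementation*. Wiley-ISTE, 2018.

[5] J. B. Schmitt, F. A. Zdarsky, and M. Fidler, "Delay bounds under arbitrary multiplexing: When network calculus leaves you in the lurch...," in *Proc. IEEE INFOCOM*, 2008.

[6] A. Bouillard, L. Jouhet, and E. Thierry, "Tight performance bounds in the worst-case analysis of feed-forward networks," in *Proc. IEEE INFOCOM*, 2010.

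[7] A. Hamscher, V.-C. Constantin, and J. B. Schmitt, "Extending network calculus to deal with partially negative and decreasing service curves," arXiv:2403.18042, 2024. See also "Extending network calculus to deal with min-plus service curves in multiple flow scenarios," in *Proc. IEEE RTAS*, 2024.

[8] A. Hamscher, L. Wildberger, and J. Schmitt, "Per-flow performance guarantees in networked systems with complex feedback structures," in *Proc. ECRTS*, LIPIcs 335, 2025.

[9] V.-C. Constantin, P. Nikolaus, and J. B. Schmitt, "Enabling residuation of stochastic min-plus servers using minimum arrival bounds," in *Proc. IFIP Networking*, 2026.

[10] A. Bouillard, "Sub-additive service curves in the Network Calculus analysis," arXiv:2604.18370, 2026.

[11] M. Moy and K. Altisen, "Arrival curves for real-time calculus: The causality problem and its solutions," in *Proc. TACAS*, 2010.

[12] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Transactions of the American Mathematical Society*, vol. 356, no. 12, 2004; arXiv:math/0105091.
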